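# Low-Curvature DC Models of Efficiently Computable Dynamics using Maxout Input-Convex Networks

Claude

*Autonomous unpublished manuscript*

***Abstract—*** Tube model predictive control (MPC) based on difference-of-convex (DC) functions needs a model whose convex parts are small enough to pass to a solver and flat enough to linearize. We bound size and curvature simultaneously. Suppose that dynamics in $n$ variables are bounded by $L$ on a box and can be evaluated there, to accuracy of order $\epsilon$, by a Boolean circuit of size $S$. We construct an $\epsilon$-accurate DC model on a smaller box from two input-convex networks with maxout units, with curvature independent of the circuit. The curvature is $O(nL)$ at every accuracy if third derivatives are bounded by $L$. It is $O(nL^2/\epsilon)$ for $L$-Lipschitz dynamics, within a factor $O(n)$ of the worst-case optimum. Both hypotheses use the maximum norm. The size is polynomial in $n$ and $L/\epsilon$ and quasi-polynomial in $S$, and is polynomial in $S$ for circuits of polylogarithmic depth. This gives horizon-independent bounds on the conservatism of convexified tube constraints. In contrast, on an explicit example, one-hidden-layer networks and multiquadric radial basis functions need exponential curvature, and dense polynomials need exponential size.

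## 1 Introduction

Robust nonlinear MPC bounds the predicted states of an uncertain system by a tube. If the dynamics are written as $g-h$ with $g,h$ convex, linearizing the concave terms makes the tube constraints convex without invalidating them [1–4]. Two properties of the model then matter. Its *size* determines the size of each convex program. Its *curvature* determines the linearization error, which widens the tube at every prediction step.

Doff-Sotta, A-Rahman and Cannon [1] apply this approach to continuous dynamics by fitting polynomials, input-convex neural networks (ICNNs) and radial basis functions. They show experimentally that penalizing curvature enlarges the region of attraction. The generality of the method rests on the density of DC functions, which controls neither size nor curvature. This raises a basic question about scalability: does a system that is cheap to simulate have a DC model that is both small and of low curvature?

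Existing constructions control one of these quantities at a time. Adding a quadratic to a smooth function [5], or regularizing a Lipschitz function [6], gives low curvature, but does not give both convex parts in a form that a solver accepts. Approximating them by maxima of affine functions takes of order $\epsilon^{-n/2}$ pieces [7]. Conversely, a ReLU network splits into two convex maxout networks of comparable size [8, 9]. The coefficients of the split are products of the absolute weight matrices [10], and can grow exponentially with depth [11]. Recent work on differences of linear programs [12, 13] also concerns size. The excess curvature cannot simply be removed, since some convex functions computable in polynomial time need convex networks of exponential size [9].

We show that every efficiently computable Lipschitz system has a DC model of quasi-polynomial size whose curvature is independent of the size and depth of the computation. The size is polynomial if the depth is polylogarithmic. The networks use maxout units, as in [8, 9, 11]; the result is not claimed for the scalar activations of [1]. It is a representation theorem with large exponents, and gives no guarantee for a training algorithm.

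The proof treats a convex network as an interactive proof. A maximum selects a claim, an average checks it at random, and curvature is incurred only when the input is read. The algebraic protocol is not new: it is sum-check [14], in the layer-by-layer form of Goldwasser, Kalai and Rothblum [15]. Its parameters match those of Fortnow and Lund [16], and circuits of maximum and average gates appear in [17]. Kalai, Raz and Regev [18] used related proof systems to establish hardness of approximate linear programming. The new steps are to convert the protocol into an exact identity between convex functions of real variables, and to assemble such identities into a model with controlled curvature. The assembly uses randomly shifted grids, a standard device [19].

This paper contributes (i) a DC representation of circuit-defined functions on a grid, with a concave part independent of the circuit; (ii) simultaneous bounds on accuracy, curvature and size; (iii) a bound on the resulting conservatism of tube MPC; and (iv) lower bounds for the three model classes tested in [1].

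Section 2 defines the models. Sections 3 and 4 construct the networks, with the main result in Theorem 4. Section 5 applies them to tube MPC, and Section 6 gives the lower bounds.

*Notation:* The Euclidean norm is $\|\cdot\|$, $\mathcal B_r=[-r,r]^n$, $e_i$ is the $i$th basis vector, and $\mathbf 1$ is a vector of ones. Second differences are written
$$\Delta_a\phi(z)=\phi(z+a)-2\phi(z)+\phi(z-a).$$
For convex $h$, $\lfloor h^\circ\rfloor$ is a linearization at $z^\circ$ using any subgradient. Logarithms have base 2. The letter $C$ denotes sufficiently large absolute constants, which may differ between occurrences.

## 2 DC decomposition

### 2.1 System model

Consider the system
$$x^+=f(x,u)+w,\qquad \|w\|_\infty\le\bar w, \tag{1}$$
with $z=(x,u)\in\mathbb R^n$ and $n=n_x+n_u$. The convex constraint sets satisfy $\mathcal X\times\mathcal U\subseteq\mathcal B_1$, and $f$ is continuous on $\mathcal B_4$. Components are modelled separately, so $f$ is scalar except in Section 5.

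An *$(S,d)$-simulator of accuracy $\eta$* is a Boolean circuit with at most $S$ nodes, fan-in at most two and depth at most $d$. Each input bit is a Borel function of one coordinate $z_i$, for example one of its binary digits. The output is a fixed-point number $\tilde f(z)$ with $|\tilde f-f|\le\eta$ on $\mathcal B_4$. Neural networks and numerical integrators evaluated in finite precision are examples. We take $S\ge16$ and $d\ge2$, and define
$$\Sigma=\Sigma(S,d)=S^{\,1+\log d/\log\log S}. \tag{2}$$
If $d$ is polylogarithmic in $S$, then $\Sigma$ is polynomial in $S$. Since one can always take $d\le S$, it is at worst quasi-polynomial.

Regularity is measured by
$$\omega(t)=\sup\{|\Delta_a\Delta_bf(z)|:\ \|a\|_\infty,\|b\|_\infty\le t,\ z\pm a\pm b\in\mathcal B_4\},$$
which tends to zero with $t$. We say that $f$ has *order $k$ with constant $L$* if $|f|\le L$ on $\mathcal B_4$ and the following holds there:

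- for $k=1$, $f$ is $L$-Lipschitz in the maximum norm;
- for $k=2,3$, $f$ is $C^k$ and $|D^kf(z)[a_1,\dots,a_k]|\le L\prod_i\|a_i\|_\infty$.

### 2.2 Input-convex networks

We use the maxout version [9] of the ICNN of Amos, Xu and Kolter [20]. A *convex network* is a sequence of units
$$\zeta_j=\max\{A_j,A_j'\},$$
where each of $A_j,A_j'$ is an affine function of $z$ plus a nonnegative combination of earlier units. Its output is the last unit, and its size is the number of units. An average costs one unit, and a maximum of $m$ terms costs at most $m$.

Every unit is convex in $z$. Replacing each defining equation by $\zeta_j\ge A_j$ and $\zeta_j\ge A_j'$ describes the epigraph of the output exactly, using two linear inequalities per unit.

### 2.3 Linearization errors

Let $h$ be convex and $a=z-z^\circ$. The linearization errors at $z^\circ+a$ and $z^\circ-a$ are nonnegative and sum to $\Delta_ah(z^\circ)$. Hence
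$$0\le h(z)-\lfloor h^\circ\rfloor(z)\le\Delta_ah(z^\circ). \tag{3}$$
Second differences, which are the quantities penalized in [1], therefore bound linearization errors even for nonsmooth functions. We will make $h$ uniformly close to $\frac\kappa2\|z\|^2$, and call $\kappa$ the curvature of the model.

## 3 Convex networks on a grid

Fix $0<t\le1/4$ and a shift $\sigma\in\mathbb R^n$. Let $Y_i=(\sigma_i+2t\mathbb Z)\cap[-4,4]$ and $Y=\prod_iY_i$. For $z\in\mathcal B_3$, let $y(z)\in Y$ be a nearest grid point, with ties broken by a fixed rule. Define
$$\xi=\frac{z-y(z)}t\in[-1,1]^n,\qquad \chi=\min\{1,\,2n(1-\|\xi\|_\infty)\}. \tag{4}$$
The cutoff $\chi$ vanishes on the boundary of every grid cell.

Give each grid value $v\in Y_i$ the score
$$\ell_v(z_i)=\frac n{2t^2}\big(z_i^2-(z_i-v)^2\big),$$
which is affine in $z_i$. Let $H_i=\max_{v\in Y_i}\ell_v(z_i)$ and $H=\sum_iH_i$. On $\mathcal B_3$,
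$$H(z)=\frac n{2t^2}\|z\|^2-\frac n2\|\xi\|^2. \tag{5}$$
The two largest scores in coordinate $i$ differ by
$$\frac n2\big((2-|\xi_i|)^2-\xi_i^2\big)=2n(1-|\xi_i|).$$
This has two consequences. First,
$$\sum_i\ell_{y_i}(z_i)\le H-\chi\qquad\text{for every }y\in Y,\ y\ne y(z). \tag{6}$$
Second, $2H-\chi$ is computed by a convex network of size $O(n/t^2)$, because
$$2H-\chi=\max\Big\{2H-1,\ \max_i\Big[\max_{v\ne v'\in Y_i}(\ell_v+\ell_{v'})(z_i)+2\sum_{j\ne i}H_j\Big]\Big\}. \tag{7}$$

Let $\phi$ map $Y$ to a finite set. A *test of strength* $\lambda\in(0,1]$ for $\phi$ is a family of units $T_c$, one for each element $c$ of that set, such that on $\mathcal B_3$
$$T_c=H\ \text{ if }\phi(y(z))=c,\qquad T_c\le H-\lambda\chi\ \text{ otherwise}. \tag{8}$$
In particular, $T_c\le H$.

To test two quantities jointly, one could average their tests or add them. Averaging halves the strength, and adding doubles $H$. Either choice, repeated at every layer of a circuit, gives an exponential loss. Part (c) of the next lemma avoids this.

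**Lemma 1 (Operations on tests).** *Let $\mathbb F$ be a field with $p$ elements.*

*(a) Any map $\phi(y)=\sum_i\varphi_i(y_i)\in\mathbb F$ has a test of strength 1 with $O(np/t)$ units.*

*(b) If $\phi$ has a test of strength $\lambda$, so does $\Psi\circ\phi$ for any map $\Psi$ between finite sets. The number of new units is at most the total cardinality of the two sets.*

*(c) Let $\pi_y$ be a polynomial, or a pair of polynomials, over $\mathbb F$ of degree at most $D<p$, depending on $y$. Suppose that $y\mapsto\pi_y(\tau)$ has a test of strength $\lambda$ for every $\tau\in\mathbb F$. Then $y\mapsto\pi_y$ has a test of strength $(1-D/p)\lambda$, with one new unit for each candidate polynomial or pair.*

*Proof.* (a) Let $T_c$ be the maximum of $\sum_i\ell_{y_i}(z_i)$ over all $y$ with $\phi(y)=c$, or $H-1$ if there is no such $y$. Then (8) follows from (6). To compute these maxima, start from $T^0_0=0$ and set
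$$T^i_c=\max_{v\in Y_i}\big\{T^{i-1}_{c-\varphi_i(v)}+\ell_v(z_i)\big\},$$
omitting unattainable partial sums. This uses $O(np/t)$ units, and $T_c=T^n_c$ for attainable $c$.

(b) For each value $c$, take the maximum of $H-1$ and all $T_b$ with $\Psi(b)=c$. If $c$ is the true value, one of these terms equals $H$ and none exceeds it. Otherwise all are at most $H-\lambda\chi$.

(c) Write $T_{\tau,c}$ for the given tests, and define
$$T_\pi=\frac1p\sum_{\tau\in\mathbb F}T_{\tau,\pi(\tau)}.$$
If $\pi=\pi_{y(z)}$, every term equals $H$. Otherwise the two agree at no more than $D$ points. At least $p-D$ terms are then at most $H-\lambda\chi$, and the rest are at most $H$. ∎

**Proposition 2 (Cell functions).** *Let $P:Y\to\{0,1\}$ be computed by a circuit of size at most $S$ and depth at most $d$, each input bit of which depends on one coordinate $y_i$. There is a convex network $G$ of size at most $nt^{-2}\Sigma^C$ such that*
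$$G(z)-2H(z)=-\chi(z)\,P(y(z))\qquad\text{for all }z\in\mathcal B_3. \tag{9}$$

*Proof.* Set $s=\lceil\sqrt{\log S}\,\rceil$ and $m=\lceil\log S/\log s\rceil$. Choose a prime $p$ with $12msd\le p\le24msd$, and let $\mathbb I=\{0,\dots,s-1\}\subset\mathbb F=\mathbb F_p$.

Arrange the computation in layers $0,\dots,d$. Layer $l$ holds the values of all nodes of depth at most $l$, with zeros in the remaining positions. Since $s^m\ge S$, positions can be indexed by $\mathbb I^m$. Position $c$ of layer $l+1$ is a function of two positions $a(c),b(c)$ of layer $l$. Represent this function by a polynomial $\psi_c$ over $\mathbb F$ of degree at most one in each argument.

For $c\in\mathbb I^m$, let $E_c$ be the polynomial of degree less than $s$ in each variable that equals 1 at $c$ and 0 elsewhere on $\mathbb I^m$. Define
$$V_l(a)=\sum_{c\in\mathbb I^m}E_c(a)\cdot(\text{bit in position $c$ of layer $l$}),\qquad a\in\mathbb F^m.$$
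Each $V_l(a)$ is a function of $y$. Each $V_0(a)$ is a sum of functions of single coordinates, so it has a test of strength 1 by Lemma 1(a). Suppose that all $V_l(a)$ have tests. We pass to layer $l+1$ in two steps.

*Pairs.* Call $(a,b)\in\mathbb F^m\times\mathbb F^m$ a $j$-pair if $a_i=b_i$ for all $i>j$. We construct tests for $(V_l(a),V_l(b))$ by induction on $j$. For $j=0$ we have $a=b$, and Lemma 1(b) applies.

Given a $j$-pair with $j\ge1$, replace the $j$th coordinate of both points by $\tau$. This gives a $(j-1)$-pair $(a^\tau,b^\tau)$. The map
$$\tau\mapsto\big(V_l(a^\tau),V_l(b^\tau)\big)$$
is a pair of polynomials of degree less than $s$, so it has a test by Lemma 1(c). Evaluating its first component at $a_j$ and its second at $b_j$ gives the required test, by Lemma 1(b). After $m$ stages all pairs are covered.

*Sums.* For $e,a,b\in\mathbb F^m$, let
$$F(e,a,b)=\sum_{c\in\mathbb I^m}E_c(e)\,E_{a(c)}(a)\,E_{b(c)}(b)\,\psi_c\big(V_l(a),V_l(b)\big).$$
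For fixed $e,a,b$, this is a fixed function of $(V_l(a),V_l(b))$, so it has a test. Moreover,
$$V_{l+1}(e)=\sum_{a,b\in\mathbb I^m}F(e,a,b).$$
Sum over the $2m$ coordinates of $(a,b)$ one at a time, keeping tests for all values in $\mathbb F$ of the coordinates not yet summed. Each partial sum has degree at most $2s-2$ in the next coordinate. Lemma 1(c) gives a test for this univariate polynomial, and Lemma 1(b) gives one for its sum over $\mathbb I$. After $2m$ stages all $V_{l+1}(e)$ have tests.

The whole circuit takes $3md$ stages, so the final strength is at least
$$(1-2s/p)^{3md}\ge1-6msd/p\ge\tfrac12 .$$
The output $P$ is one of the values $V_d(c)$. Let $T_0$ be the unit of its test for the value 0, and use (7) to form
$$G=\max\{2T_0,\ 2H-\chi\}.$$
If $P(y(z))=0$, then $T_0=H$ and $G=2H$. If $P(y(z))=1$, then $2T_0\le2H-\chi$ and $G=2H-\chi$. This proves (9).

Each stage treats at most $p^{3m}$ quantities, at a cost of $O(p^{2s})$ units each. The total size is therefore
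$$O\big(md\,p^{3m+2s}+p^{m+1}n/t+n/t^2\big).$$
Since $m,s=O(\log S/\log\log S)$ and $\log p=O(\log d+\log\log S)$, this is at most $nt^{-2}\Sigma^C$. ∎

The function $2H$ subtracted in (9) is the same for every circuit. This is why the curvature bounds below do not involve $S$ or $d$.

## 4 Accuracy, curvature, and size

We now express $f$ as an average of cell functions. By (5), a cell function of amplitude $A$ at scale $t$ costs curvature of order $nA/t^2$. We therefore use several scales, with small amplitudes on the fine grids.

Regard $\chi$ in (4) as a function of $\xi$, and let $\alpha$ be its mean on $[-1,1]^n$. Then
$$1\ge\alpha\ge\big(1-\tfrac1{2n}\big)^n\ge\tfrac12 .$$
Let $U,U',U''$ be independent random vectors with density proportional to $\chi$ on $[-1,1]^n$. For $t_j=2^{-j-2}$, define the commuting operators
$$R_j\phi(z)=\mathbb E\,\phi(z-t_jU),\qquad Q_j=R_j(2I-R_j).$$
Since $U$ is symmetric,
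$$(I-Q_j)\phi=(I-R_j)^2\phi=\tfrac14\,\mathbb E\,\Delta_{t_jU}\Delta_{t_jU'}\phi. \tag{10}$$
Functions on $\mathcal B_4$ may be extended by zero. At most four averaging operators are composed below, so the extension does not affect values on $\mathcal B_3$.

**Lemma 3 (Multiscale expansion).** *Suppose that $|f|\le M$ and $|\tilde f-f|\le\epsilon/16$ on $\mathcal B_4$, and that $\omega(t_J)\le\epsilon$. Then $|Q_J\tilde f-f|\le\epsilon/2$ on $\mathcal B_3$. Moreover, $Q_J\tilde f$ is a sum of $2J+1$ terms $R_i(\mathbb E\,a)$, with $i\le J$, having the following properties.*

*Each random function $a$ is a combination of at most 18 translates of $\tilde f$, whose coefficients are bounded integer multiples of $1/4$. It satisfies $|a|\le A$ on $\mathcal B_{3+t_i}$ for a deterministic $A>0$. These bounds obey*
$$\sum_{\text{terms}}\frac A{t_i^2}\le C\Big(M+\sum_{j=0}^J4^j\big(\omega(t_j)+\epsilon\big)\Big). \tag{11}$$

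*Proof.* The operator $Q_J$ has norm at most 3 in the supremum norm. Hence (10) gives
$$|Q_J\tilde f-f|\le\frac{3\epsilon}{16}+\frac{\omega(t_J)}4\le\frac\epsilon2 .$$
Since the operators commute,
$$Q_J=Q_0+\sum_{j=0}^{J-1}\big[Q_{j+1}(I-Q_j)-Q_j(I-Q_{j+1})\big].$$
For the term $Q_0\tilde f$, take $a(y)=2\tilde f(y)-\tilde f(y-t_0U)$ and $A=3(M+\epsilon)$.

Every other term is $\pm Q_i(I-Q_j)\tilde f$ with $|i-j|=1$. Put $D=\Delta_{t_jU}\Delta_{t_jU'}\tilde f$ and take
$$a(y)=\pm\tfrac14\big(2D(y)-D(y-t_iU'')\big).$$
A double second difference involves nine values, with coefficients of total absolute value 16. For $y\in\mathcal B_{3+t_i}$ all evaluation points lie in $\mathcal B_4$, so we may take $A=\frac34(\omega(t_j)+\epsilon)$. Each $j$ occurs at most twice and $t_i^{-2}\le64\cdot4^j$, which proves (11). ∎

**Theorem 4 (Low-curvature DC models).** *Let $f$ be continuous with $|f|\le M$ on $\mathcal B_4$, and suppose it has an $(S,d)$-simulator of accuracy $\epsilon/16$. Choose an integer $J\ge0$ with $\omega(t_J)\le\epsilon$, and let*
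$$\bar\kappa=Cn\Big(M+\sum_{j=0}^J4^j\big(\omega(t_j)+\epsilon\big)\Big). \tag{12}$$
*There are maxout convex networks $g,h$ of size at most $(n\bar\kappa/\epsilon)^C\,\Sigma^C$, and a number $0<\kappa\le\bar\kappa$, such that on $\mathcal B_3$*
$$|f-(g-h)|\le\epsilon,\qquad \Big|h(z)-\frac\kappa2\|z\|^2\Big|\le\frac\epsilon4. \tag{13}$$
*Consequently, for $z,z^\circ\in\mathcal B_1$ and $a=z-z^\circ$,*
$$\begin{aligned}
h(z)-\lfloor h^\circ\rfloor(z)&\le\Delta_ah(z^\circ)\le\kappa\|a\|^2+\epsilon,\\
g(z)-\lfloor g^\circ\rfloor(z)&\le\Delta_ag(z^\circ)\le\kappa\|a\|^2+|\Delta_af(z^\circ)|+5\epsilon.
\end{aligned} \tag{14}$$

*Proof.* Consider one term $R_i(\mathbb E\,a)$ of Lemma 3, and write $t=t_i$. Independently of $a$ and of each other, draw $\theta$ uniformly from $[-A,A]$ and a grid shift $\sigma$ uniformly from $[0,2t)^n$. Let $P(y)=1$ if $a(y)<\theta$, and $P(y)=0$ otherwise.

For every outcome, $P$ is computed by at most 18 copies of the simulator, followed by fixed-point additions and a comparison with a constant. Each input bit depends on one coordinate of $y$. Input encodings outside $[-4,4]$ can be chosen arbitrarily, since they are not used at any $y(z)$ with $z\in\mathcal B_3$. This circuit has size at most $S^C$ and depth at most $d+C\log S$, so its parameter (2) is at most $\Sigma^C$. Proposition 2 gives corresponding networks $G$ and $H$.

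Fix $z\in\mathcal B_3$. The offset $\xi$ is uniform on $[-1,1]^n$, and $y(z)=z-t\xi$. Averaging first over $\theta$ gives
$$\mathbb E\big[\chi P(y(z))\big]=\mathbb E\Big[\chi\,\frac{A-a(z-t\xi)}{2A}\Big]=\frac\alpha{2A}\big(A-R_i(\mathbb E\,a)(z)\big).$$
By (9), it follows that
$$R_i(\mathbb E\,a)(z)=\mathbb E\Big[A+\frac{2A}\alpha\big(G(z)-2H(z)\big)\Big]. \tag{15}$$

Carry out this construction for every term, and define
$$\mathsf g=\sum_{\text{terms}}\Big(A+\frac{2A}\alpha G\Big)+c_0,\qquad \mathsf h=\sum_{\text{terms}}\frac{4A}\alpha H+c_0,$$
$$\kappa=\sum_{\text{terms}}\frac{4An}{\alpha t^2},\qquad c_0=\sum_{\text{terms}}\frac{2An^2}{3\alpha}.$$
Then $\kappa\le\bar\kappa$ by (11). Equations (15) and (5), with $\mathbb E\|\xi\|^2=n/3$, give
$$\mathbb E(\mathsf g-\mathsf h)=Q_J\tilde f,\qquad \mathbb E\,\mathsf h=\frac\kappa2\|z\|^2\qquad\text{on }\mathcal B_3. \tag{16}$$

It remains to replace the expectations by finite averages. The function $\chi P$ vanishes on cell boundaries, so it is continuous and $(2n/t)$-Lipschitz in the maximum norm. Its values lie in $[0,1]$. The function $\|\xi\|^2$ is also $(2n/t)$-Lipschitz, with values in $[0,n]$. Hence each of
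$$\mathsf g-\mathsf h\qquad\text{and}\qquad \mathsf h-\frac\kappa2\|z\|^2$$
is $n\bar\kappa$-Lipschitz on $\mathcal B_3$ and takes values in a fixed interval of length at most $n\bar\kappa$.

Put $\rho=n\bar\kappa/\epsilon\ge2$. Cover $\mathcal B_3$ by at most $(C\rho)^n$ maximum-norm balls of radius $1/(16\rho)$ with centres in $\mathcal B_3$. Let $(g,h)$ be the average of $\lceil Cn\rho^2\log\rho\rceil$ independent copies of $(\mathsf g,\mathsf h)$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ both $g-h$ and $h$ are within $\epsilon/8$ of their means at every centre. The Lipschitz bounds extend this to $\epsilon/4$ throughout $\mathcal B_3$. Together with (16) and Lemma 3, this proves (13).

Since $4^J\le\rho$, the number of terms and all the values $t^{-2}$ are $O(\rho)$. The size bound now follows from Proposition 2.

Finally, $z^\circ\pm a\in\mathcal B_3$. The second inequality in (13) gives $\Delta_ah(z^\circ)\le\kappa\|a\|^2+\epsilon$. The first gives $\Delta_ag\le\Delta_ah+|\Delta_af|+4\epsilon$ at $z^\circ$. Combining these with (3) proves (14). ∎

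**Corollary 5 (Lipschitz and smooth dynamics).** *Let $f$ have order $k$ with constant $L$, let $0<\epsilon\le L/2$, and suppose that $f$ has an $(S,d)$-simulator of accuracy $\epsilon/16$. Then (13) and (14) hold for maxout convex networks of size at most $(nL/\epsilon)^C\Sigma^C$, with*
$$\kappa\le\begin{cases}CnL^2/\epsilon,&k=1,\\ CnL\log(L/\epsilon),&k=2,\\ CnL,&k=3.\end{cases}$$

*Proof.* Let $\|b\|_\infty\le t$. For $k=1$ we have $|\Delta_bf|\le2Lt$, so $\omega(t)\le8Lt$. For $k=2$ we have $|\Delta_bf|\le Lt^2$, so $\omega(t)\le4Lt^2$. For $k=3$ the function $\Delta_bf$ is $Lt^2$-Lipschitz, so $\omega(t)\le2Lt^3$. In each case $\omega(t_j)\le2L\,2^{-kj}$.

Take $J=\lceil k^{-1}\log(2L/\epsilon)\rceil$. Then $\omega(t_J)\le\epsilon$, and $\epsilon\le16L\,2^{-kj}$ for all $j\le J$. The sum in (12) is therefore at most $18L\sum_{j=0}^J2^{(2-k)j}$, which gives the three bounds. ∎

**Remark 1.** The training objective of [1] adds a multiple of $\sum_i\Delta_{\delta_ie_i}h$ to the mean squared error. For samples in $\mathcal B_1$ and steps $0<\delta_i\le2$, the model above has mean squared error at most $\epsilon^2$ and penalty at most $\sum_i(\kappa\delta_i^2+\epsilon)$.

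**Remark 2.** If a smooth $f$, its Jacobian and a Hessian bound are available online, Taylor bounds already give convex tube constraints without a network [21]. Theorem 4 concerns the setting of [1], where a single model is convex by construction and both of its parts enter the solver.

## 5 Successive linearization tube MPC

Return to the vector-valued system (1). Consider tube cross-sections $\mathcal X_k=\{x:\Gamma x\le q_k\}$, each with $\nu$ vertices depending linearly on $q_k$, and the control law $u=v_k+K_kx$ with given gains. Scale the $n_\Gamma$ rows of $\Gamma$ to have unit 1-norm.

Following [1], split $\Gamma=\Gamma^+-\Gamma^-$ into its positive and negative parts, and set
$$g_\Gamma=\Gamma^+g+\Gamma^-h,\qquad h_\Gamma=\Gamma^+h+\Gamma^-g.$$
For linearization points $z_k^\circ\in\mathcal B_1$, the convexified dynamic constraints are
$$g_\Gamma(z)-\lfloor h_\Gamma^\circ\rfloor(z)+(\bar w+\epsilon)\mathbf 1\le q_{k+1},\qquad z\in\mathcal X\times\mathcal U. \tag{17}$$
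They are imposed at $z=(x,v_k+K_kx)$ for each vertex $x$ of $\mathcal X_k$, for $k=0,\dots,N-1$.

**Theorem 6 (Feasibility).** *Let $0<r\le1/(2\sqrt n)$, and assume one of the following.*

*(a) Every component of $f$ has order 1 with constant $L$. Set $\epsilon=\sqrt n\,Lr$ and $\mu=C\sqrt n\,Lr$.*

*(b) Every component has orders 2 and 3 with constant $L$. Set $\epsilon=Lr^2$ and $\mu=CnLr^2$.*

*Suppose that each component has an $(S,d)$-simulator of accuracy $\epsilon/16$. Then one maxout DC model has the following properties for every horizon, choice of gains and sequence of linearization points in $\mathcal B_1$.*

*(i) A tube satisfying (17) contains every trajectory of (1) under the given control law that starts in $\mathcal X_0$.*

*(ii) A tube satisfies (17) whenever, at all its vertices, $z\in\mathcal X\times\mathcal U$, $\|z-z_k^\circ\|\le r$ and*
$$\Gamma f(z)+(\bar w+\mu)\mathbf 1\le q_{k+1}. \tag{18}$$

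*(iii) Using auxiliary variables, the inequalities in (17) can be written as at most $N\nu\big((n/r)^C\Sigma^C+n_\Gamma\big)$ linear inequalities.*

*Proof.* In both cases $\epsilon\le L/2$. Apply Corollary 5 to each component, with order 1 in case (a) and order 3 in case (b). Let $\kappa$ be the largest resulting curvature, and write
$$\Phi=g_\Gamma-\lfloor h_\Gamma^\circ\rfloor+\epsilon\mathbf 1=\Gamma(g-h)+\big(h_\Gamma-\lfloor h_\Gamma^\circ\rfloor\big)+\epsilon\mathbf 1.$$
By (13), $\Phi\ge\Gamma f$ on $\mathcal B_1$. Since $\Phi$ is convex, (17) extends from the vertices to all of $\mathcal X_k$. This proves (i) by induction on $k$.

Each component of $h_\Gamma$ is a convex combination of components of $g$ and $h$. For $a=z-z_k^\circ$ with $\|a\|\le r$, inequalities (3), (13) and (14) therefore give
$$\Phi(z)\le\Gamma f(z)+\big(\kappa r^2+\|\Delta_af(z_k^\circ)\|_\infty+7\epsilon\big)\mathbf 1.$$
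In case (a), $\kappa r^2\le C\sqrt n\,Lr$ and $\|\Delta_af\|_\infty\le2Lr$. In case (b), $\kappa r^2\le CnLr^2$ and $\|\Delta_af\|_\infty\le Lr^2$. Thus $\Phi\le\Gamma f+\mu\mathbf 1$, which proves (ii).

The $2n_x$ networks enter $g_\Gamma$ with nonnegative coefficients, so each can be replaced by its epigraph description. One copy is needed per vertex and time step, and each has size at most $(n/r)^C\Sigma^C$. This proves (iii). ∎

For tubes within distance $r$ of the linearization trajectory, modelling and convexification together cost no more than increasing the disturbance bound by $\mu$. This margin is independent of $N$, $S$ and $d$, and in the smooth case it is quadratic in $r$. Simplex tubes have $\nu=n_\Gamma=n_x+1$, so the count in (iii) is polynomial in $N$, $n$, $1/r$ and $S$ for simulators of polylogarithmic depth.

## 6 Comparison of DC decompositions

### 6.1 Arbitrary convex functions

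For Lipschitz dynamics, Corollary 5 gives $\Delta_{e_1}h(0)\le CnL^2/\epsilon$. In the worst case, models of unrestricted size can improve this only by a factor $O(n)$.

**Proposition 7 (Necessary curvature).** *Let $\epsilon=L\,2^{-j}$ for an integer $j\ge3$. There is a function $f$ of order 1 with constant $L$ such that all convex $g,h$ with $|f-(g-h)|\le\epsilon$ on $\mathcal B_1$ satisfy $\Delta_{e_1}h(0)\ge L^2/(8\epsilon)$.*

*Proof.* Let $m=L/(4\epsilon)$, an even integer, and take $f(z)=L\operatorname{dist}(z_1,(2/m)\mathbb Z)$. For odd $i$ we have $\Delta_{e_1/m}f(ie_1/m)=-8\epsilon$. When $|i|<m$, convexity of $g$ and the error bound give $\Delta_{e_1/m}h(ie_1/m)\ge4\epsilon$. The remaining second differences of $h$ are nonnegative. Hence
$$\Delta_{e_1}h(0)=\sum_{|i|<m}(m-|i|)\,\Delta_{e_1/m}h(ie_1/m)\ge\frac{m^2}2\cdot4\epsilon=\frac{L^2}{8\epsilon}.\qquad∎$$

### 6.2 Polynomials, shallow networks and radial basis functions

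The experiments of [1] use dense polynomials in Gram form, ICNNs with one hidden layer, and multiquadric kernels $\sqrt{1+(z-c)^\top R(z-c)}$ with $R\succ0$. None of these classes satisfies an analogue of Corollary 5. Let $n=2k$, split $z=(z',z'')\in\mathbb R^k\times\mathbb R^k$, and define
$$f_\star(z)=\cos\big(4\pi n^2\,z'^\top z''\big),\qquad \mathcal P(g,h)=\sum_{i=1}^n\Delta_{e_i}(g+h)(0).$$
The quantity $\mathcal P$ is the sum of the linearization errors of $g$ and $h$ at the points $\pm e_i$, for $z^\circ=0$. Part (b) below adapts the classical inner-product argument for threshold circuits [22].

**Proposition 8 (Separation of model classes).** *Consider convex $g,h$ with $|f_\star-(g-h)|\le1/2$ on $\mathcal B_1$.*

*(a) There are such maxout networks of size polynomial in $n$ with $\mathcal P=O(n^8)$.*

*(b) Suppose that $g$ and $h$ are each an affine function plus a nonnegative combination of multiquadric kernels and functions $\varphi(w^\top z)$, with $\varphi:\mathbb R\to\mathbb R$ convex. Then, for any number of terms,*
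$$\mathcal P\ge\frac{2^{n/4}}{3n+6}-1.$$

*(c) If $g-h$ is a polynomial, its degree is at least $8n^2$. Its dense Gram representation therefore uses at least $2^n$ monomials.*

*Proof.* (a) The function $f_\star$ has order 1 with $L=16\pi n^3$. Accuracy $1/32$ requires $O(\log n)$ bits per coordinate. Table lookups for the products and the cosine, with an adder tree for the sum, give a simulator of polynomial size and depth $O(\log^2n)$. Corollary 5 gives $\kappa=O(n^7)$, and (14) gives $\mathcal P=O(n^8)$.

(b) Let $\mathcal C=[0,1/(2n)]^n$, and let $\langle\phi\rangle$ be the mean of $f_\star\phi$ over its vertices. On these vertices, $f_\star$ is the Hadamard matrix $(-1)^{b'^\top b''}$ of order $m=2^k$, indexed by $b',b''\in\{0,1\}^k$.

We first show that every half-space indicator $\phi$ satisfies
$$|\langle\phi\rangle|\le\eta:=(k+1)2^{-k/2}. \tag{19}$$
Sort the rows by their contribution to the linear form defining the half-space. In each column, the support of $\phi$ is then a final segment of the rows. Such a segment is a disjoint union of dyadic intervals of distinct lengths. For each of the $k+1$ possible lengths, this produces rectangles $I\times B_I$ with disjoint row sets and disjoint column sets. The Hadamard matrix has spectral norm $\sqrt m$, so these rectangles contribute at most
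$$m^{-2}\sum_I\sqrt{m\,|I|\,|B_I|}\le m^{-1/2}$$
by the Cauchy–Schwarz inequality. Summing over lengths proves (19).

On $\mathcal B_1$, each of $g,h$ is an affine function plus a nonnegative mixture of hinges $\psi(z)=\max\{w^\top z-b,0\}$. For $\varphi(w^\top z)$, this is the integral representation of a univariate convex function on a compact interval. For a multiquadric, it follows from
$$\sqrt{1+(z-c)^\top R(z-c)}=\sqrt{\pi/2}\;\mathbb E\big|\gamma_0+\gamma^\top R^{1/2}(z-c)\big|,$$
where $(\gamma_0,\gamma)$ is standard Gaussian.

If a hinge is not affine on $\mathcal C$, its hyperplane meets $\mathcal C$. Both $|b|$ and $\max_{\mathcal C}\psi$ are then at most $\|w\|_1/(2n)\le\|w\|_\infty/2$. Consequently,
$$\sum_i\Delta_{e_i}\psi(0)=\sum_i\max\{|w_i|-|b|,0\}\ge\tfrac12\|w\|_\infty\ge\max_{\mathcal C}\psi. \tag{20}$$
Integrating (19) over the level sets of $\psi$ also gives $|\langle\psi\rangle|\le\eta\max_{\mathcal C}\psi$.

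On $\mathcal C$, write $g-h=\ell+\Psi$, where $\ell$ is affine and $\Psi$ collects the hinges that are not affine there. All hinges have nonnegative second differences, so (20) gives $|\Psi|\le\mathcal P$ and $|\langle\Psi\rangle|\le\eta\mathcal P$. Thus $|\ell|\le\mathcal P+3/2$ on $\mathcal C$. Applying (19) to the level sets of $\ell$ and $-\ell$ gives $|\langle\ell\rangle|\le\eta(2\mathcal P+3)$. Since $f_\star=\pm1$ at the vertices,
$$\tfrac12\le\langle g-h\rangle\le3\eta(\mathcal P+1),$$
which is the stated bound.

(c) On the segment where $z'_1=\tau\in[-1,1]$, $z''_1=1$ and all other coordinates vanish, $f_\star=\cos(4\pi n^2\tau)$. It alternates between $1$ and $-1$ at $8n^2+1$ points. The restriction of $g-h$ is therefore a nonzero polynomial with at least $8n^2$ roots. A dense Gram representation contains all monomials of degree at most $4n^2$, of which there are $\binom{n+4n^2}{n}\ge2^n$. ∎

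## 7 Conclusions

Lipschitz and smooth dynamics that can be simulated efficiently have DC models whose curvature depends on their regularity, the dimension and the accuracy, but not on the simulator. With bounded third derivatives, the dependence on accuracy also disappears. Maxout input-convex networks realize these models in quasi-polynomial size, and in polynomial size at polylogarithmic depth. The resulting tube constraints admit every tube near the linearization trajectory that satisfies the exact constraints with an explicit margin. Dense polynomials, one-hidden-layer networks and multiquadrics cannot match these size and curvature bounds.

Three questions are not settled here. The first is whether the size can be made polynomial at every depth. The construction enumerates the possible messages of the proof system, so the small-space verifier of [15] does not immediately give this. The second is whether the factor $n$ in the curvature is necessary for small networks. The third is whether deep ICNNs with scalar activations achieve comparable bounds.
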